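# A choice of asymptotes that makes MMA globally convergent, and quadratically convergent at regular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a rule for the asymptotes of the method of moving asymptotes (MMA) that needs no line search and only one analysis per iteration. The subproblem is the usual separable one, with artificial variables carrying a fixed penalty. If the gradients are Lipschitz continuous, every accumulation point is stationary for the penalized problem. Suppose further that one accumulation point is a regular solution: linear independence, strict complementarity and second-order sufficiency hold, the Hessians are locally Lipschitz continuous, and the multipliers are smaller than the penalty. Then the whole sequence converges to it. The convergence is Q-quadratic if the rule uses second derivatives, and of Q-order at least $1+1/(n+4)$ in $n$ variables if it uses gradients only. The problem need not be convex or separable.

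## 1 Introduction

The method of moving asymptotes (Svanberg 1987) is a standard tool of structural optimization. It treats the problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad h_j(x)\le 0,\quad j=1\dots M, \tag{1}$$

where $X=\{x\in\mathbb R^n\mid \underline x_i\le x_i\le \bar x_i\}$ and $\underline x_i<\bar x_i$, by solving convex separable subproblems. We assume throughout that $f$ and the $h_j$ have Lipschitz continuous gradients on a neighbourhood of $X$.

MMA may cycle. Zillober (1993) obtained global convergence by adding a line search, at the price of further analyses, and closed by naming the choice of the asymptotes as the matter needing more study. We ask how much this choice can achieve by itself.

A subproblem has a diagonal Hessian, so one would expect at most linear convergence when the variables are coupled. We show that the asymptotes alone can give both global convergence and the local order of Newton's method. Every iterate of our method solves the MMA subproblem at the preceding iterate, and the functions are evaluated nowhere else. The results are as follows.

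- The stationarity residuals of the penalized problem are square summable (Theorem 3.7). Under a constraint qualification and for a large penalty, all accumulation points are Kuhn–Tucker points of (1) (Lemma 4.1).
- If an accumulation point is a regular solution (Definition 2.4), the sequence converges to it. The convergence is Q-quadratic with second derivatives and Q-superlinear with gradients only (Theorem 3.10).

The idea is easiest to see without constraints. Whatever the asymptotes are, MMA moves each variable against its partial derivative. The Newton step usually violates this sign condition. It satisfies it, however, if the error lies in the cone of vectors $v$ with $v_i(Hv)_i>0$ for all $i$, where $H$ is the Hessian. This cone meets every orthant, so it can be entered by deliberately overshooting the solution. Afterwards we stop slightly short of the Newton point, by an amount of second order, and so keep the error inside the cone.

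Section 2 fixes the subproblem and reviews earlier work. Section 3 contains the rule and the proofs. Section 4 deals with the artificial variables. The examples in Section 5 show why simpler rules do not suffice.

## 2 MMA and its asymptotes

We write $h_0=f$, $h=(h_1,\dots,h_M)^T$ and $\mathcal L(x,u)=f(x)+u^Th(x)$. Norms are Euclidean. At the expansion point $x$ the asymptotes are $L_i=x_i-\sigma_i$ and $U_i=x_i+\sigma_i$, with *distances* $\sigma_i>0$.

*Definition 2.1.* The approximations at $x\in X$ are, for $j=0\dots M$,

$$\tilde h_j(x+d)=h_j(x)+\nabla h_j(x)^Td+\sum_{i=1}^n\left[\frac{p_{ji}d_i^2}{\sigma_i-d_i}+\frac{q_{ji}d_i^2}{\sigma_i+d_i}\right].$$

The coefficients $p_{ji},q_{ji}\ge0$ are bounded functions of $x$ that do not depend on $\sigma$, and $p_{0i}+q_{0i}\ge\epsilon$ for a fixed $\epsilon>0$.

To obtain the approximations of Zillober (1993), take for $p_{ji}$ and $q_{ji}$ the positive and negative parts of $\partial_ih_j(x)$. Then add $\epsilon$ to $p_{0i}$ if $\partial_if(x)\ge0$, and to $q_{0i}$ otherwise.

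*Definition 2.2.* Fix $c>0$ and $0<\omega<1$. The subproblem $SP(x,\sigma)$ is to minimize

$$\tilde\Phi=\tilde f+c\sum_{j=1}^M\max(\tilde h_j,0)\quad\text{on}\quad X'=\{y\in X\mid |y_i-x_i|\le\omega\sigma_i,\ i=1\dots n\}.$$

We denote by $\Phi$ the same expression formed with $f$ and $h_j$.

This is the MMA subproblem with its artificial variables eliminated (see Section 4). It is strictly convex and has exactly one solution. Let $P_X$ and $P_c$ be the projections onto $X$ and $[0,c]^M$. A point $y$ is the solution if and only if there is a multiplier $u$ such that

$$y\ \text{minimizes}\ \tilde f+u^T\tilde h\ \text{on}\ X',\qquad u=P_c(u+\tilde h(y)). \tag{2}$$

The second condition says that $u\in[0,c]^M$, that $u_j=0$ if $\tilde h_j(y)<0$, and that $u_j=c$ if $\tilde h_j(y)>0$.

*Definition 2.3.* Let

$$R(x,u)=\|x-P_X(x-\nabla_x\mathcal L(x,u))\|+\|u-P_c(u+h(x))\|,\qquad \chi(x)=\inf_{u\in\mathbb R^M}R(x,u).$$

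A point $x\in X$ is *stationary* if $\chi(x)=0$.

Since $R(x,u)\ge\operatorname{dist}(u,[0,c]^M)$, the infimum is attained in a compact set independent of $x$. Hence $\chi$ is Lipschitz continuous. Stationarity is the first-order condition for minimizing $\Phi$ on $X$. A feasible stationary point is a Kuhn–Tucker point of (1).

*Definition 2.4.* A Kuhn–Tucker point $x^*$ of (1) with multiplier $u^*$ is a *regular solution* if

- (a) the gradients of the active constraints, bounds included, are linearly independent;
- (b) all these constraints have positive multipliers, and $u_j^*<c$ for all $j$;
- (c) $f$ and $h$ have Lipschitz continuous second derivatives near $x^*$;
- (d) $\nabla_x^2\mathcal L(x^*,u^*)$ is positive definite on the tangent space of the active constraints.

The established convergence theorems for MMA use a line search (Zillober 1993), conservative inner iterations (Svanberg 2002) or a trust region test (Ni 2003). Curvature information has been built into the separable approximations by Fleury (1989), Bletzinger (1993), Gomes-Ruggiero *et al.* (2010) and Bachar *et al.* (2014). We know of no earlier superlinear convergence theorem for MMA on nonseparable problems.

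There are related results for unconstrained gradient methods. Kunstner *et al.* (2023) compete with the linear rate of the best fixed diagonal scaling. Yao (2022) observes that diagonal step sizes can imitate a full matrix if negative entries are allowed, which MMA excludes. On quadratic functions, scalar step sizes can give termination after $n$ steps (Young 1953), and Gu (2026) proves doubly exponential convergence of cyclic steepest descent.

We borrow four devices. The cap on the distances is modelled on AdaGrad (Duchi *et al.* 2011; see Bellavia *et al.* 2026 for constrained problems). Allowing unchecked steps within a budget is in the spirit of the watchdog technique (Chamberlain *et al.* 1982). Lemma 3.5 is the matrix scaling of Marshall and Olkin (1968). The gradient-only version uses the secant equations of Wolfe (1959).

## 3 Steering by the asymptotes

We first show which steps can be produced by a choice of distances. We then formulate the algorithm and prove its convergence.

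*Definition 3.1.* Let $y$ be the solution of a subproblem and $u$ a multiplier as in (2). Its *working sets* are

$$J=\{j\mid u_j>0\},\qquad F=\{i\mid \underline x_i<y_i<\bar x_i\},\qquad B,\qquad N=F\setminus B.$$

Here $A(x)=(\partial_ih_j(x))_{j\in J,\,i\in F}$, and $B$ consists of the pivot columns of $A(y)$ in Gaussian elimination with complete pivoting. The working sets are undefined if $A(y)$ does not have full row rank. Given the working sets, and wherever $A_B(x)$ is nonsingular, let

- $\lambda_J(x)=-A_B^{-T}\nabla_Bf(x)$, and $\lambda_j(x)=0$ for $j\notin J$;
- $r(x)=\nabla_N\mathcal L(x,\lambda(x))$, the reduced gradient;
- $\nu(x)=R(x,\lambda(x))$;
- for $a\in\mathbb R^N$, let $\hat d=\hat d(x,a)$ have the components $\hat d_N=a$, $\hat d_B=-A_B^{-1}(h_J(x)+A_Na)$ and $\hat d_i=0$ for $i\notin F$.

Where second derivatives exist, define $\hat r(x)$ and $H(x)$ by

$$r(x)+r'(x)\hat d(x,a)=\hat r(x)+H(x)a\qquad\text{for all }a.$$

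Write $\hat d(x,a)=\hat d(x,0)+Z(x)a$. Then $r(x')=Z(x')^T\nabla\mathcal L(x',\lambda(x))$ for $x'$ near $x$. Only the rows $B$ of $Z$ vary, and $\nabla_B\mathcal L(x,\lambda(x))=0$. Therefore $r'=Z^T\nabla^2\mathcal L$, and $H=Z^T\nabla^2\mathcal L\,Z$ is the reduced Hessian.

*Definition 3.2.* A vector $a\in\mathbb R^N$ is *admissible* at $x$ if for each $i\in N$ either $a_i=0$ or $a_ir_i(x)<0$. For such a vector and $\nu(x)>0$ put

$$\delta=\nu(x)+\|a\|,\qquad b=A_N^TA_B^{-T}\hat d_B,\qquad \Delta=\max\left\{1,\ \max_{a_i\ne0}\frac{2(|a_i|+|b_i|)}{|r_i|}\right\},$$

$$D_i=\begin{cases}\Delta,& i\in B,\\ -a_i/(r_i-b_i/\Delta),& i\in N,\ a_i\neq0,\\ \delta,& i\in N,\ a_i=0,\\ 1,& i\notin F.\end{cases}$$

With $\lambda_0=1$, the distances belonging to $a$ are

$$\sigma_i(x,a)=2\kappa_iD_i,\qquad \kappa_i=\sum_{j=0}^M\max(\lambda_j,0)(p_{ji}+q_{ji})\ge\epsilon .$$

If $a_i\ne0$, then $|b_i|/\Delta\le|r_i|/2$. Hence all $D_i$ are positive, and $D_i\le\Delta$ when $\delta\le1$.

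In the local statements below, $x^*$ is a regular solution. We call the working sets *correct* if $J$ and $F$ are the active constraints and the free variables at $x^*$, and $A_B(x^*)$ is nonsingular. Constants in $O(\cdot)$ depend only on the problem and on the fixed parameters of Section 2. We write $\asymp$ for an estimate in both directions.

*Lemma 3.3.* Let the working sets be correct.

- (a) $H^*=H(x^*)$ is positive definite. On a neighbourhood $V$ of $x^*$ in the face $\{x\in X\mid x_i=x_i^*,\ i\notin F\}$, the derivative $r'$ is Lipschitz continuous and
$$\nu(x)=\|r(x)\|+\|h_J(x)\|\asymp\|x-x^*\|.$$
- (b) If $x^k\to x^*$ and $R(x^k,u^k)\to0$, then $u^k\to u^*$.
- (c) $x^*$ is an isolated stationary point.

*Proof.* (a) The statements on $H^*$ and $r'$ follow from Definition 2.4(c,d). We have $\lambda(x^*)=u^*$. By Definition 2.4(b), near $x^*$ on the face the only components that contribute to $R(x,\lambda(x))$ are $r$ and $h_J$. The Jacobian of $(r,h_J)$ with respect to $x_F$ is nonsingular at $x^*$: a vector in its kernel has the form $Za$ with $H^*a=0$. This gives the two-sided estimate.

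(b) The $u^k$ are bounded. Each limit point is a Kuhn–Tucker multiplier at $x^*$, and this multiplier is unique.

(c) By (b), a stationary point $x$ close to $x^*$ has a multiplier $u$ close to $u^*$. Definition 2.4(b) then gives $x\in V$ and $h_J(x)=0$. Moreover $u$ vanishes outside $J$ and $\nabla_F\mathcal L(x,u)=0$. Thus $r(x)=0$, and $x=x^*$ by (a). ∎

The next lemma says that every admissible step is an MMA step up to second order. It is essential that its constants do not depend on $\Delta$, which can be arbitrarily large.

*Lemma 3.4.* Let the working sets be correct, let $x\in V$ with $\nu(x)>0$, and let $a$ be admissible. If $\delta$ is sufficiently small, the solution $x^+$ of $SP(x,\sigma(x,a))$ lies in $V$, and

$$x^+=x+\hat d(x,a)+O(\delta^2),\qquad h_J(x^+)=O(\delta^2),\qquad \nu(x^+)=O(\delta), \tag{3}$$

$$r(x^+)=\hat r(x)+H(x)a+O(\delta^2)=r(x)+H^*a+O(\delta^2+\|h_J(x)\|). \tag{4}$$

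*Proof.* We construct a solution of (2). All multipliers in this proof vanish outside $J$. Let $w(u)=\nabla_F\mathcal L(x,u)$ and $D=\operatorname{diag}(D_i)_{i\in F}$, and note that $\hat d=O(\delta)$.

For $\hat u_J=\lambda_J-A_B^{-T}\hat d_B/\Delta$ we have $w_B(\hat u)=-\hat d_B/\Delta$ and $w_N(\hat u)=r-b/\Delta$. Hence

$$w(\hat u)=O(\delta),\qquad -Dw(\hat u)=\hat d_F+O(\delta^2).$$

The error term comes only from the components with $a_i=0$.

For $\xi\in\mathbb R^J$ with $\|\xi\|\le\delta$ put $u_J=\hat u_J+\xi/\Delta$. Then $u-\lambda$, $u-u^*$ and $w(u)$ are $O(\delta)$. Since $D_i\le\Delta$,

$$-Dw(u)=\hat d_F-\Delta^{-1}DA^T\xi+O(\delta^2)=O(\delta).$$

Let $x+d(\xi)$ minimize $\tilde f+u^T\tilde h$ on $X'$. By strict convexity $d(\xi)$ is continuous in $\xi$. With $\tau=d_i/\sigma_i$ and $u_0=1$, the $i$-th partial derivative of this separable function is

$$\partial_i\mathcal L(x,u)+\sum_{j=0}^Mu_j\left[p_{ji}\frac{\tau(2-\tau)}{(1-\tau)^2}+q_{ji}\frac{\tau(2+\tau)}{(1+\tau)^2}\right]
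=\partial_i\mathcal L(x,u)+2\kappa_i\tau\,[1+O(\delta+|\tau|)]. \tag{5}$$

For $i\notin F$, strict complementarity gives $d_i(\xi)=0$. For $i\in F$, (5) is increasing in $\tau$ and vanishes at

$$\tau_i=-\frac{w_i(u)}{2\kappa_i}[1+O(\delta)]=O(\delta).$$

The corresponding value $d_i=-D_iw_i(u)[1+O(\delta)]=O(\delta)$ respects the bounds and the move limits. Consequently

$$d_F(\xi)=\hat d_F-\Delta^{-1}DA^T\xi+O(\delta^2). \tag{6}$$

The nonlinear terms of $\tilde h_j$ are $O(\sum_i|d_i\tau_i|)=O(\delta^2)$, and $A\hat d_F=-h_J(x)$. Therefore

$$\tilde h_J(x+d(\xi))=-E\xi+O(\delta^2),\qquad E=\Delta^{-1}ADA^T\succeq A_BA_B^T.$$

In particular $E^{-1}=O(1)$. The continuous map $\xi\mapsto\xi+E^{-1}\tilde h_J(x+d(\xi))$ thus has values of size $O(\delta^2)$, and it maps the ball $\|\xi\|\le\delta$ into itself. Brouwer's theorem gives a fixed point $\xi=O(\delta^2)$.

At this point $\tilde h_J=0$ and $0<u_j<c$ for $j\in J$, while $\tilde h_j<0$ for $j\notin J$. So (2) holds, and (6) gives the first formula of (3). The remaining formulas follow by Taylor expansion, using $H(x)=H^*+O(\delta)$ and $\hat r=r+O(\|h_J\|)$. ∎

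*Lemma 3.5.* Let $W$ be a symmetric $s\times s$ matrix with eigenvalues in $[\underline w,\bar w]$, where $\underline w>0$. Every open orthant contains exactly one $v$ with $v_i(Wv)_i=1$ for all $i$. It satisfies

$$(s\bar w)^{-1/2}\le|v_i|\le(s/\underline w)^{1/2}.$$

*Proof.* The equations characterize the minimizer on the orthant of $\frac12v^TWv-\sum_i\log|v_i|$. This function is strictly convex and has compact level sets there. Summing the equations gives $v^TWv=s$. Hence $\|v\|^2\le s/\underline w$ and $v_i^{-2}\le\|Wv\|^2\le s\bar w$. ∎

The method has two versions. *Version I* uses first derivatives only and has $\alpha=1/(n+4)$. *Version II* also uses second derivatives and has $\alpha=1$. In both, steering takes place in *runs* of consecutive iterations. Each run has fixed working sets and an integer *level* $\ell$, which takes the place of the unknown constants of the problem.

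*Definition 3.6.* Let a run of level $\ell$ be opened at $x^\circ$. Put $T=\nu(x^\circ)^{1/2}$ in version I and $T=0$ in version II. At the current point $x$, the vector $a$ is chosen by the first of the following rules that applies.

1. *Probe* (version I only). Some $i\in N$ with $r_i(x)\ne0$ has not yet been probed in this run. Take $a=-T\operatorname{sign}(r_i(x))\,e_i$. After the step, store $(r(x^+)-r(x))/a_i$ as column $i$.
2. *Continue a stage.* The preceding step belonged to a stage of this run whose set $S$ equals $\{i\mid r_i(x)\ne0\}$. Take the next step of that stage.
3. *Open a stage* with $S=\{i\mid r_i(x)\neq0\}$, and take its step $0$.

Let $z^0,z^1,\dots$ be the points of a stage and let $s=|S|$. If $S=\emptyset$, all its steps use $a=0$. Otherwise step $m=0,1,\dots$ uses

$$a^m_S=t_{m+1}v^{m+1}-(H^m)^{-1}g^m,\qquad a^m_{N\setminus S}=0. \tag{7}$$

In every stage $t_1=T+\ell\nu(z^0)$. Let $v$ be the vector of Lemma 3.5 for $W=H^0$ in the orthant of $-r_S(z^0)$. The other quantities in (7) are as follows.

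*Version II.* Take $g^m=\hat r_S(z^m)$, $H^m=H(z^m)_{SS}$ and $v^m=v$. For $m\ge1$ let $t_{m+1}=\ell t_m^2$.

*Version I.* Take $g^m=r_S(z^m)$. For $m\ge1$ let $t_{m+1}=t_m^{1+\alpha}$. The vector $v^m$ is $v$ with one component multiplied by $1+1/\ell$; this component runs cyclically through $S$ as $m$ increases. For $m\le s$, $H^m$ is the symmetric part of the $S\times S$ block of the stored columns. For $m>s$, it is the unique solution of

$$H^ma_S^\mu=r_S(z^{\mu+1})-r_S(z^\mu),\qquad \mu=m-s\dots m-1. \tag{8}$$

We can now state the algorithm. We write $d^k=x^{k+1}-x^k$.

**Step 0:** Choose $x^0\in X$, $\Gamma>0$, $\underline\sigma>0$ and an integer $\ell\ge1$. Let $k:=0$. No run is open.

**Step 1:** Evaluate the functions and gradients at $x^k$.

**Step 2:** If $x^k$ was produced in Step 5, determine its working sets. If they are defined and $\nu(x^k)\le4^{-\ell}$, open a run of level $\ell$. If no run is open, go to Step 5.

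**Step 3:** If $\nu(x^k)=0$, stop. Otherwise compute $a$ by Definition 3.6 and solve $SP(x^k,\sigma(x^k,a))$. If a required quantity is undefined or $a$ is not admissible, close the run instead, let $\ell:=\ell+1$ and go to Step 5.

**Step 4:** Test the following conditions, counting the step just computed as part of the run.

- (T1) The sum of $\nu(x^\iota)+\|d^\iota\|$ over the steps $\iota$ of the run is at most $\ell^{-2}$.
- (T2) At most $\ell$ steps $\iota$ of the run violate $\|d^\iota\|\le\ell^2\|d^{\iota-1}\|^{1+\alpha}$.

If both hold, take the solution as $x^{k+1}$, let $k:=k+1$ and go to Step 1. Otherwise close the run, let $\ell:=\ell+1$ and go to Step 5.

**Step 5** (*ordinary step*): Choose $\hat\sigma_i\ge\underline\sigma$ by any scheme, for instance Svanberg's with a lower bound. Let

$$\sigma_i^k=\min\{\hat\sigma_i,\ \Gamma/(1+Q_k)\},\qquad Q_k=\sum_{\iota<k}\|d^\iota\|^2.$$

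Let $x^{k+1}$ solve $SP(x^k,\sigma^k)$, with multiplier $u^{k+1}$. If $x^{k+1}=x^k$, stop. Otherwise let $k:=k+1$ and go to Step 1.

The tests need no function values at the new point. Closing a run costs at most one additional subproblem and no additional analysis. If the algorithm stops, $x^k$ is stationary, so from now on we consider infinite sequences.

*Theorem 3.7.* For both versions and every $x^0\in X$,

$$\sum_k\left(\|d^k\|^2+\chi(x^k)^2\right)<\infty.$$

In particular, every accumulation point is stationary. Moreover, there is a constant $C$ such that, for every $\varepsilon>0$, at most $C\varepsilon^{-2}$ iterates satisfy $\chi(x^k)>\varepsilon$.

*Proof.* Each level is used by at most one run. By (T1), the sum of $\nu(x^k)+\|d^k\|$ over all steps of all runs is less than $2$. Since $\chi\le\nu$, it remains to consider the ordinary steps.

Let $\Phi^{\rm lin}$ be formed like $\Phi$ from the linearizations at $x^k$. There is a constant $\Lambda$ with $\Phi(x^k+d)\le\Phi^{\rm lin}(x^k+d)+\frac\Lambda2\|d\|^2$ for $x^k+d\in X$. For an ordinary step, Definition 2.1 gives

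$$\Phi(x^k)=\tilde\Phi(x^k)\ge\tilde\Phi(x^{k+1})\ge\Phi^{\rm lin}(x^{k+1})+\frac\epsilon2\sum_i\frac{(d_i^k)^2}{\sigma_i^k}.$$

Thus

$$\Phi(x^k)-\Phi(x^{k+1})\ge\frac12\left[\frac{\epsilon(1+Q_k)}{\Gamma}-\Lambda\right]\|d^k\|^2.$$

Suppose that $Q_k\to\infty$. Then all late ordinary steps decrease $\Phi$ by at least $\|d^k\|^2$. The runs increase $\Phi$ by a finite total amount, because $\Phi$ is Lipschitz continuous. As $\Phi$ is bounded below, $\sum\|d^k\|^2<\infty$, a contradiction. So $Q_k$ is bounded, and the distances of the ordinary steps have a lower bound $\sigma_{\min}>0$.

It follows that the values and gradients of $\tilde h_j$ and $h_j$ at $x^{k+1}$ differ by at most a constant times $\|d^k\|$, for $j=0\dots M$. If no move limit is attained, (2) and the nonexpansiveness of the projections give

$$R(x^{k+1},u^{k+1})\le C'\|d^k\| \tag{9}$$

with $C'$ independent of $k$. If a move limit is attained, then $\|d^k\|\ge\omega\sigma_{\min}$, and (9) holds because its left side is bounded. By the Lipschitz continuity of $\chi$, also $\chi(x^k)$ is at most a constant times $\|d^k\|$. ∎

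Next we show that a run of high level near a regular solution is never closed. We begin with a single stage, and disregard (T1) and (T2) for the moment. The constants in $O(\cdot)$ do not depend on $\ell$ or $m$.

*Lemma 3.8.* Fix $K\ge1$, let the working sets be correct, and let $\ell$ be sufficiently large. Consider a stage with $z^0\in V$ and $t_1\le\ell^K2^{-\ell}$. In version I assume also that

$$\|H^0-H^*_{SS}\|\le\ell^Kt_1,\qquad \|h_J(z^0)\|\le\ell^Kt_1^2.$$

Then every step $m$ of the stage is defined and admissible, $z^{m+1}\in V$, and

- (a) $\delta_m:=\nu(z^m)+\|a^m\|=O(2^{-m}t_1)$;
- (b) $r_i(z^{m+1})\neq0$ for all $i\in S$;
- (c) $\|z^{m+1}-z^m\|\le\ell^2\|z^m-z^{m-1}\|^{1+\alpha}$ if $m\ge2$.

*Proof.* If $S=\emptyset$, then $\delta_0\le t_1$ and $\delta_m=\|h_J(z^m)\|\asymp\|z^{m+1}-z^m\|$. By (3), $\delta_{m+1}=O(\delta_m^2)$ as long as the stage lasts. The assertions follow.

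Let $S\ne\emptyset$, put $\bar H=H^*_{SS}$, and set $t_m=t_1$ for $m\le0$. Any fixed positive power of $t_1$ is smaller than any fixed power of $1/\ell$ when $\ell$ is large. In particular $t_{m+1}\le\ell^{-2}t_m$ for $m\ge1$.

In version I we need the inequality

$$t_{\mu-1}^2\le t_\mu t_m^{2\alpha}\qquad\text{for }m-n\le\mu\le m. \tag{10}$$

To prove it, note that $t_\mu\ge t_{\mu-1}^{1+\alpha}$ for all $\mu$, and that

$$(1+\alpha)^{n+1}\le\frac1{1-(n+1)\alpha}=\frac{n+4}3\le\frac{n+3}2=\frac{1-\alpha}{2\alpha}.$$

Hence $t_m^{2\alpha}\ge t_{\mu-1}^{1-\alpha}\ge t_{\mu-1}^2/t_\mu$.

Put $(\beta,\eta)=(3\alpha/2,\ \ell^{-2})$ in version I and $(\beta,\eta)=(1/2,\ \ell^{-1/2})$ in version II. We prove the following statements by induction over the steps of the stage.

- $(A_m)$: $H^m$ is defined and $\|H^m-\bar H\|\le t_m^\beta$.
- $(B_m)$: $a^m$ is admissible and $\delta_m=O(t_m)$. If $m\geq1$, then $a_S^m=-t_m[v^m+O(\eta)]$.
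- $(C_m)$: $\|r_S(z^{m+1})-t_{m+1}\bar Hv^{m+1}\|+\|h_J(z^{m+1})\|\le\eta t_{m+1}$.

The statements $(A_m)$ and $(C_m)$ contain no unspecified constants, so constants do not accumulate in the induction.

Assume the three statements for all indices below $m$. Since step $m$ belongs to the stage, $r(z^m)$ vanishes outside $S$. Therefore $\nu(z^m)=O(t_m)$, by $(C_{m-1})$ or, for $m=0$, by the definition of $t_1$.

*Proof of $(A_m)$.* In version II, $H^m-\bar H=O(\nu(z^m))=O(t_m)$, which suffices. In version I with $m\le s$, the error is at most $\ell^Kt_1\le\ell^Kt_m^{2\alpha}\le t_m^\beta$, by (10) with $\mu=0$.

Now let $m>s$ in version I, and let $m-s\le\mu<m$. By (3), (4) and (10),

$$r_S(z^{\mu+1})-r_S(z^\mu)-\bar Ha_S^\mu=O(t_{\mu-1}^2)=t_\mu\,O(t_m^{2\alpha}).$$

By $(B_\mu)$, the matrix with the columns $-a_S^\mu/t_\mu$ is, up to their order,

$$\operatorname{diag}(v)\left(\mathbf 1\mathbf 1^T+\ell^{-1}I\right)+O(\ell^{-2}).$$

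By $(A_0)$ and Lemma 3.5 we have $|v_i|\asymp1$, so this matrix has an inverse of norm $O(\ell)$. Thus (8) is uniquely solvable, and $\|H^m-\bar H\|=O(\ell t_m^{2\alpha})$, which is at most $t_m^\beta$.

*Proof of $(B_m)$.* By $(A_m)$ we have $(H^m)^{-1}=O(1)$. By $(A_0)$ and Lemma 3.5, $v$ exists, $|v_i|\asymp1$ and $(H^0v)_i=1/v_i$. Hence

$$v_i^\mu\ \text{and}\ (\bar Hv^\mu)_i\ \text{have the sign of}\ v_i\ \text{and modulus}\asymp1,\quad\text{for all }\mu\ge1. \tag{11}$$

For $m=0$ we have $g^0=O(\nu(z^0))=O(t_1/\ell)$. So $a_S^0=t_1[v^1+O(1/\ell)]$ has the signs of $v$, which are opposite to those of $r_S(z^0)$.

For $m\ge1$, $(C_{m-1})$ shows that both $r_S(z^m)$ and $g^m$ equal $t_m[\bar Hv^m+O(\eta)]$. Then (7) and $(A_m)$ give $a_S^m=-t_m[v^m+O(\eta)]$, and $a^m$ is admissible by (11). In both cases $\delta_m=O(t_m)$.

*Proof of $(C_m)$.* Lemma 3.4 now applies. It gives $z^{m+1}\in V$ and $h_J(z^{m+1})=O(t_m^2)$.

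In version II, (4) and (7) give

$$r_S(z^{m+1})=t_{m+1}H^mv+O(t_m^2).$$

We have $t_m^2\le t_{m+1}/\ell$, also for $m=0$. The left side of $(C_m)$ is therefore $O(t_{m+1}/\ell)$, which is at most $\eta t_{m+1}$.

In version I, we have $\|h_J(z^m)\|\le\ell^Kt_{m-1}^2\le\ell^Kt_m^{1+2\alpha}$, by the hypothesis or by (3), and by (10). Now (4) and (7) give

$$r_S(z^{m+1})=t_{m+1}H^mv^{m+1}+(\bar H-H^m)a_S^m+O(\ell^Kt_m^{1+2\alpha}).$$

The left side of $(C_m)$ is therefore $O(t_m^{1+3\alpha/2})$. Since $t_{m+1}\ge t_m^{1+\alpha}$, this is $t_{m+1}O(t_m^{\alpha/2})$, which is at most $\eta t_{m+1}$.

This completes the induction. Assertion (a) follows from $(B_m)$, and (b) from $(C_m)$ and (11). For $m\ge1$, (3) and $(B_m)$ give $\|z^{m+1}-z^m\|\asymp t_m$. Together with $t_m\le\ell t_{m-1}^{1+\alpha}$ for $m\geq2$, this gives (c). ∎

*Lemma 3.9.* A run of sufficiently high level that is opened in $V$ with correct working sets is never closed.

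*Proof.* Call a step *preparatory* if it is a probe or step $0$ of a stage. There are at most $n$ probes. A stage to which Lemma 3.8 applies can, by (b), be followed only by a probe or by a stage with a strictly larger set $S$. So, as long as that lemma applies, the number of preparatory steps is at most $n+(n+1)^2\le G:=(n+2)^2$.

Let $\theta=T+\nu(x^\circ)\le2^{1-\ell}$. In version I we have $\theta\le2T$. We show by induction on $e$ that the $e$-th preparatory step, and all steps before the next one, are defined, admissible, end in $V$ and satisfy $\delta\le\ell^{2e}\theta$.

At the start of the $e$-th preparatory step we have $\nu=O(\ell^{2e-2}\theta)$. This is clear for $e=1$ and follows from (3) otherwise. If the step is a probe, it is admissible, $\delta=\nu+T\le\ell^{2e}\theta$, and Lemma 3.4 applies.

If the step opens a stage, then $T\le t_1=O(\ell^{2e-1}\theta)$. In version I, all points of the run so far satisfy $\|h_J\|=O(\ell^{4G}T^2)$, by (3) and by $\|h_J(x^\circ)\|\le T^2$. By (4), the stored columns then differ from those of $H^*$ by $O(\ell^{4G}T)$. In both versions Lemma 3.8 therefore applies with $K=4G+1$. It gives $\delta_m\le2^{-m}\ell^{2e}\theta$, which completes the induction.

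The sum in (T1) is thus $O(\ell^{2G}2^{-\ell})$, which is at most $\ell^{-2}$. By Lemma 3.8(c), at most $2G\le\ell$ steps violate the inequality in (T2). ∎

We now obtain the main result.

*Theorem 3.10.* Let the algorithm produce an infinite sequence, and let one of its accumulation points $x^*$ be a regular solution. Then $x^k\to x^*$, and there is a constant $C$ such that for all large $k$

$$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^{2}\qquad\text{in version II},$$

$$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^{1+1/(n+4)}\qquad\text{in version I}.$$

*Proof.* By Theorem 3.7, $d^k\to0$. If the sequence did not converge to $x^*$, it would have an accumulation point on every small sphere around $x^*$. These points would be stationary, contrary to Lemma 3.3(c). So $x^k\to x^*$.

Suppose that there are infinitely many ordinary steps. Along them $u^{k+1}\to u^*$, by (9) and Lemma 3.3(b). The move limits are eventually inactive. The values and gradients of the approximations at $x^{k+1}$ tend to those of the original functions at $x^*$. By (2) and strict complementarity, $J$ and $F$ are eventually the active constraints and free variables of $x^*$.

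The set $B$ is eventually correct as well. Indeed, take a sequence of pivot positions that occurs infinitely often. By continuity it is a complete pivoting sequence for $A(x^*)$. This matrix has full row rank, so all its pivots are nonzero, and $A_B(x^*)$ is nonsingular. There are only finitely many choices of $B$, so Lemma 3.9 holds with a common neighbourhood and a common threshold for the level.

It follows that $\nu(x^{k+1})\to0$ along the ordinary steps. If $\ell$ were eventually constant, Step 2 would open another run, and closing it would increase $\ell$. Hence runs of arbitrarily high level are opened near $x^*$ with correct working sets, and all of them are closed. This contradicts Lemma 3.9.

Thus there is a last run, of some level $\ell$, and it is infinite. By (T2),

$$\|d^{k+1}\|\le\ell^2\|d^k\|^{1+\alpha}$$

for all large $k$. Eventually $\|d^{k+1}\|\le\|d^k\|/3$, and therefore $\frac12\|d^k\|\le\|x^k-x^*\|\le\frac32\|d^k\|$. The two estimates follow. ∎

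**Remarks**

- The fast steps do not rely on extreme asymptotes. In Lemma 3.8 with $S\ne\emptyset$ and $m\ge1$, we have $|a_i|\asymp|r_i|\asymp t_m$ for $i\in S$, and $b=O(t_m)$. Hence $\Delta=O(1)$, and $\sigma_i\asymp1$ for all variables except those $i\in N$ with $r_i=0$.
- Ordinary steps store no Hessian information. A stage needs one scaling vector $v$, and dense linear algebra of order $|S|$ in each step. For correct working sets, $|S|$ is at most the number of degrees of freedom left by the active constraints.

## 4 Artificial variables

The subproblem of Definition 2.2 is equivalent to

$$\min_{y\in X',\ \zeta\ge0}\ \tilde f(y)+c\sum_{j=1}^M\zeta_j\quad\text{s.t.}\quad \tilde h_j(y)\le\zeta_j,\quad j=1\dots M.$$

Artificial variables of this kind keep the subproblem feasible (Svanberg 1987, 2002). In exchange, a stationary point may be infeasible for (1). A standard condition excludes this.

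*Lemma 4.1.* Suppose that for each $x\in X$ there is $y\in X$ with $\nabla h_j(x)^T(y-x)<0$ for all $j\ge1$ such that $h_j(x)\ge0$. Then there is $\bar c$ such that, for $c>\bar c$, every stationary point is a Kuhn–Tucker point of (1) whose multipliers are smaller than $c$.

*Proof.* Consider the pairs $x\in X$, $u\ge0$ for which $-\nabla_x\mathcal L(x,u)$ is normal to $X$ at $x$, and $u_j=0$ whenever $h_j(x)<0$. This set does not depend on $c$.

If $u$ were unbounded on it, dividing by $\|u\|$ and passing to a limit would give $x\in X$ and $0\neq u\ge0$ with the following properties: $u_j=0$ whenever $h_j(x)<0$, and $\sum_ju_j\nabla h_j(x)^T(y-x)\ge0$ for all $y\in X$. This contradicts the assumption.

Let $\bar c$ bound all components of these $u$. An infeasible stationary point has $u_j=c$ for some $j$, which is impossible for $c>\bar c$. ∎

For convex problems no assumption on the accumulation points is needed.

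*Corollary 4.2.* Let $f$ and the $h_j$ be convex, and let (1) have a regular solution $x^*$. From every $x^0\in X$, the algorithm either stops at $x^*$ or converges to it at the rates of Theorem 3.10.

*Proof.* The stationary points are the minimizers of the convex function $\Phi$ on $X$. They form a convex set in which $x^*$ is isolated, so $x^*$ is the only one. Apply Theorems 3.7 and 3.10. ∎

## 5 Examples

The examples are analytic. We take $M=0$, $X=[-1,1]^n$ and $f(x)=\frac12x^THx$ with $H$ positive definite, and we use the approximations of Zillober (1993). Then $\kappa_i=\epsilon+|\partial_if(x)|$. For bounded distances and small $x$, (5) gives

$$x^+=(I-DH)x+O(\|x\|^2),\qquad D=\operatorname{diag}\big(\sigma_i/(2\kappa_i)\big). \tag{12}$$

### 5.1 Continuous strategies

Zillober (1993) works with continuous strategies for the asymptotes. Consider one that depends on the current point only, so that $\sigma(x)>0$ is continuous at $0$. Let $H$ not be diagonal.

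Then $\Psi=I-D(0)H$ is nonzero. It is self-adjoint for the inner product $x^TD(0)^{-1}y$, whose norm we use in this example. Let $P$ be the orthogonal projection onto the range of $\Psi$, and let $\psi$ be the smallest modulus of a nonzero eigenvalue.

*Proposition 5.1.* For each $0<\gamma\le1/2$ there is a neighbourhood of $0$ with the following property. Every MMA sequence that stays in it and has $\|Px^0\|\ge\gamma\|x^0\|>0$ satisfies

$$\|x^k\|\ge(3\psi/4)^k\|Px^0\|.$$

*Proof.* By (12), $x^+=\Psi x+o(\|x\|)$. Choose the neighbourhood so that the remainder is at most $\psi\gamma\|x\|/4$. If $\|Px\|\ge\gamma\|x\|$, the remainder is at most $\|\Psi x\|/4$. Then $\|Px^+\|\ge\frac34\|\Psi x\|\ge\frac34\psi\|Px\|$ and $\|x^+\|\le\frac54\|\Psi x\|$. Thus $\|Px^+\|\ge\frac35\|x^+\|$, and the argument repeats. ∎

Locally, such a strategy is therefore at best linearly convergent, except from a thin cone around a proper subspace.

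### 5.2 Two coupled variables

Let

$$H=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad 0<\rho<1.$$

Matching the diagonal of the Hessian means $D=I$. By (12), the error is then multiplied by a factor that tends to $\rho$.

At $x=t(1,-\rho/2)^T$ with small $t>0$, both partial derivatives are positive. For every choice of asymptotes, $x_2$ moves further away from $0$. So the Newton step cannot be taken there.

If version II opens a run of high level at this point, it computes $v=-(1+\rho)^{-1/2}(1,1)^T$ and moves past the solution to approximately $t_1v$. It then converges quadratically, staying close to this ray, with $D_i^{-1}=1+\rho+O(\ell^{-1/2})$. The curvature to aim for is thus $(Hv)_i/v_i$ rather than $H_{ii}$. The small corrections to it keep the error near the ray.

### 5.3 A chain

Let $H$ be tridiagonal with entries $-1,2,-1$, and let $x^0=t(n,n-1,\dots,1)^T$ with small $t>0$. Then $\nabla f(x^0)=t(n+1)e_1$.

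A variable whose partial derivative vanishes does not move. By induction, the first $k$ steps can change only $x_1,\dots,x_k$. Hence $\|x^k\|\ge t\ge n^{-3/2}\|x^0\|$ for $k\le n-1$, for every choice of asymptotes and however small $t$ is. A preparatory phase whose length grows with $n$ therefore cannot be avoided in general.

## 6 Conclusion

The asymptotes alone are enough to make MMA globally convergent to stationary points of the penalized problem. At regular solutions they also give Q-quadratic convergence with second derivatives, and Q-superlinear convergence with gradients only. Separability restricts the signs of a step, but it does not restrict the method to linear convergence.

The results are asymptotic and assume exact arithmetic and exact solution of the subproblems. The thresholds were chosen to keep the proofs short, and we have made no numerical tests. It remains open whether comparable rates can be obtained with limited memory, which matters for problems with very many degrees of freedom.

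## References

- Bachar, M.; Estebenet, T.; Guessab, A. 2014: A moving asymptotes algorithm using new local convex approximation methods with explicit solutions. *Electron. Trans. Numer. Anal.* 43, 21–44
- Bellavia, S.; Gratton, S.; Morini, B.; Toint, Ph.L. 2026: An objective-function-free algorithm for general smooth constrained optimization. arXiv:2602.11770
- Bletzinger, K.-U. 1993: Extended method of moving asymptotes based on second-order information. *Struct. Optim.* 5, 175–183
- Chamberlain, R.M.; Powell, M.J.D.; Lemaréchal, C.; Pedersen, H.C. 1982: The watchdog technique for forcing convergence in algorithms for constrained optimization. *Math. Prog. Study* 16, 1–17
- Duchi, J.; Hazan, E.; Singer, Y. 2011: Adaptive subgradient methods for online learning and stochastic optimization. *J. Mach. Learn. Res.* 12, 2121–2159
- Fleury, C. 1989: First and second order convex approximation strategies in structural optimization. *Struct. Optim.* 1, 3–10
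- Gomes-Ruggiero, M.A.; Sachine, M.; Santos, S.A. 2010: A spectral updating for the method of moving asymptotes. *Optim. Methods Softw.* 25, 883–893
- Gu, R. 2026: Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions. arXiv:2609.25800
- Kunstner, F.; Portella, V.S.; Schmidt, M.; Harvey, N. 2023: Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527
- Marshall, A.W.; Olkin, I. 1968: Scaling of matrices to achieve specified row and column sums. *Numer. Math.* 12, 83–90
- Ni, Q. 2003: A globally convergent method of moving asymptotes with trust region technique. *Optim. Methods Softw.* 18, 283–297
- Svanberg, K. 1987: The method of moving asymptotes – a new method for structural optimization. *Int. J. Num. Meth. Eng.* 24, 359–373
- Svanberg, K. 2002: A class of globally convergent optimization methods based on conservative convex separable approximations. *SIAM J. Optim.* 12, 555–573
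- Wolfe, P. 1959: The secant method for simultaneous nonlinear equations. *Comm. ACM* 2(12), 12–13
- Yao, H. 2022: Learning to accelerate by the methods of step-size planning. arXiv:2204.01705
- Young, D. 1953: On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.* 32, 243–255
- Zillober, C. 1993: A globally convergent version of the method of moving asymptotes. *Struct. Optim.* 6, 166–174
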